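# Iteration complexity of the truncated bundle method with few unregularized variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated bundle method of Collado, Papp and Ruszczyński minimizes a convex function of $(x,y)\in\mathbb R^n\times\mathbb R^m$ with a proximal term in $y$ only. Its convergence theorem gives no rate. We prove iteration bounds, under the same hypotheses, that do not depend on $m$.

Let $L$ bound the subgradients in $y$, let $R$ bound the distances in $y$, and let $V$ bound the variation of the cuts in $x$. Suppose that ties in the master problem are broken consistently and that the constant proximal parameter is chosen optimally. For $n\ge2$ and sufficiently large $LR/\varepsilon$ and $V/\varepsilon$, we show that the worst-case number of iterations needed for accuracy $\varepsilon$ is
$$\left(\frac{LR}{\varepsilon}\right)^2\exp\Big(\Theta\big(n\,(\ln\ln(V/\varepsilon))^2\big)\Big).\tag{1}$$
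The lower bound holds for every constant proximal parameter, on polyhedral problems where no ties occur. If ties are broken arbitrarily, the second factor is polynomial in $V/\varepsilon$, with exponent between $(n-1)/2$ and $n/2$.

## 1 Introduction

Bundle methods stabilize Kelley's cutting plane method [8] by a quadratic proximal term. In their work on scenario decomposition of risk-averse programs, Collado, Papp and Ruszczyński [3, 4] proposed to apply this term to one block of variables only, which simplifies the master problem. They call the result the truncated, or partial, bundle method. Exact proximal steps of this kind had been studied by Bertsekas and Tseng [2]. The main theorem of [3], Theorem 9, states that the lower limit of the function values at the trial points is the optimal value. We know of no earlier rate for the method.

Rates are known in the two extreme cases. When all variables are regularized, Kiwiel [9] proved a bound of order $\varepsilon^{-3}$. Díaz and Grimmer [5] obtained $O(L^2R^2/\varepsilon^2)$ with a tuned parameter, and Liao and Zheng [11] recently refined and extended their analysis. These arguments use the fact that each null step raises the value of the master problem by a definite amount. That fact fails when some variables are not regularized. When no variable is regularized, a packing argument gives a bound of order $\varepsilon^{-n}$; see Lan [10]. Applied to the truncated method, this argument gives a bound exponential in $n+m$.

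There are also nested algorithms for problems with one small block, which treat that block by Vaidya's method [7]. Our subject is the truncated bundle method itself, and our lower bounds concern only this method.

We first recall some facts from linear algebra and state the method. We then bound the length of a run of null steps during which the master value hardly changes. This leads to Theorem 10, a quantitative form of Theorem 9 of [3]; the count of descent steps in its proof follows [5, 9]. Finally we construct problems on which the method is slow, and obtain (1) in Corollary 14. For fixed $n\ge2$, the second factor in (1) grows more slowly than every positive power of $V/\varepsilon$ and faster than every power of its logarithm.

## 2 Basics

Throughout, $C$ denotes an absolute constant whose value may change between formulas. An *interval* is a finite set of consecutive integers. For a vector $\lambda\ge0$ we write $\lambda(J)=\sum_{i\in J}\lambda_i$. A matrix is *within $\theta$ of rank $d$* if it differs entrywise by at most $\theta$ from a matrix of rank at most $d$. We put
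$$K=3(d+2).$$

The first lemma is the usual construction of an Auerbach basis, also called a barycentric spanner [1].

**Lemma 1.** *A matrix of rank at most $d$ with entries in $[-M,M]$ can be written as $(\langle\alpha_i,p_j\rangle)$ with $\alpha_i\in[-M,M]^d$ and $p_j\in[-1,1]^d$.*

*Proof.* Among the bases of the column space that consist of columns, choose one of maximal volume. By Cramer's rule, the coordinates $p_j$ of column $j$ in this basis lie in $[-1,1]$. Let $\alpha_i$ list the entries of row $i$ in the chosen columns, and pad both vectors with zeros. □

The second lemma is an application of Carathéodory's theorem.

**Lemma 2.** *Let $(a_{ij})_{i,j\in I}$ be within $\theta$ of rank $d$, with all $a_{ij}\le1$.*

1. *Let $\lambda\ge0$ and $J\subseteq I$. There is $\lambda'\ge0$, supported on at most $d+2$ points of the support of $\lambda$, such that $\lambda'(I)=\lambda(I)$, $\lambda'(J)=\lambda(J)$, and*
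$$\sum_i\lambda'_ia_{ij}\ge\sum_i\lambda_ia_{ij}-2\theta\lambda(I),\qquad j\in I.$$
2. *Let $\lambda'\ge0$ be nonzero with at most $d+2$ nonzero entries, and let $\lambda'_h$ be a largest entry. Then $a_{hj}\ge-K$ for every $j$ with $\sum_i\lambda'_ia_{ij}\ge-2\lambda'(I)$.*

*Proof.* Write the approximating matrix as $(\langle\alpha_i,p_j\rangle)$. Preserving $\sum_i\lambda_i\alpha_i$, $\lambda(I)$ and $\lambda(J)$ amounts to $d+2$ linear equations. A basic nonnegative solution on the support of $\lambda$ proves part 1. In part 2 we have $\lambda'_ha_{hj}\ge-3\lambda'(I)$ and $\lambda'_h\ge\lambda'(I)/(d+2)$. □

The matrices produced by the method will satisfy, for some $\kappa\ge1$,
$$a_{jj}=1,\qquad -\kappa\le a_{ij}\le1,\qquad a_{ij}\le0\ \text{ for } i<j.\tag{2}$$
Let $I$ be an interval of indices. We call $i\in I$ *left-flat in $I$* if $a_{ij}\ge-K$ for all $j\in I$ with $j\le i$. We call it *right-flat in $I$* if the same holds for all $j\in I$ with $j\ge i$. The next proof uses the determinant-doubling argument of [1].

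**Lemma 3.** *If a matrix satisfies (2) and is within $1/8$ of rank $d$, then every interval has at most*
$$B=\big(1+d\log_2(2\kappa d)\big)\big(6d(K+1)\big)^d$$
*left-flat indices, and at most $B$ right-flat indices.*

*Proof.* Factor the approximating matrix by Lemma 1 with $M=2\kappa$. Process the left-flat indices in increasing order, or the right-flat indices in decreasing order. Maintain a basis of $\mathbb R^d$, initially the unit vectors divided by $2\kappa$. When $i$ is processed and $p_i$ has a coordinate of absolute value greater than 2 in the current basis, replace the corresponding basis vector by $p_i$.

Each replacement at least doubles the absolute determinant. The determinant starts at $(2\kappa)^{-d}$ and never exceeds $d^d$. Hence at most $1+d\log_2(2\kappa d)$ bases occur.

Assign $i$ to the basis held just after $i$ is processed. In this basis $p_i$ has coordinates in $[-2,2]^d$. By flatness, $|\langle\alpha_i,p\rangle|\le K+1$ for each vector $p$ of this basis.

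If $i<j$ are assigned to the same basis, then (2) gives $\langle\alpha_i,p_i-p_j\rangle\ge3/4$. Their coordinate vectors are therefore at least $3/(4d(K+1))$ apart in the maximum norm. The cube $[-2,2]^d$ contains at most $(6d(K+1))^d$ such points. □

We also use Motzkin's transposition theorem [13, Section 7.8] in the following form. For a matrix with rows $i<k$ and columns $j\le k$, one of these alternatives holds:

- there is $\mu\ge0$ with $\sum_i\mu_ia_{ij}>0$ for $j<k$ and $\sum_i\mu_ia_{ik}\ge0$;
- there is $\beta\ge0$, with $\beta_j>0$ for some $j<k$, such that $\sum_ja_{ij}\beta_j\le0$ for all $i<k$.

## 3 The Truncated Bundle Method

### 3.1 The method

We write $u=(x,y)\in\mathbb R^n\times\mathbb R^m$, with $n\ge1$, and study
$$\min_{u\in A}f(u).\tag{3}$$
Our standing hypotheses are those of [3], with $x$-boundedness applied to the restriction of $f$ to $A$:

- $f:\mathbb R^{n+m}\to\mathbb R$ is convex, and $A$ is closed and convex;
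- $A\cap(\mathbb R^n\times Y)$ is bounded for every bounded $Y$;
- problem (3) has a solution $u^*=(x^*,y^*)$, with value $f^*$.

The parameters are $\varrho>0$ and $\gamma\in(0,1)$. The method keeps a center $c^k=(v^k,w^k)$ and a collection of cuts, whose maximum is the model $f^k$.

**Step 0.** Choose $u^1\in A$. Start with $k=1$, $z^1=-\infty$ and no cuts.

**Step 1.** Obtain $f(u^k)$ and $g^k=(g^k_x,g^k_y)\in\partial f(u^k)$. If $f(u^k)>z^k$, store the cut $f(u^k)+\langle g^k,\cdot-u^k\rangle$.

**Step 2.** If $k=1$ or $f(u^k)\le(1-\gamma)f(c^{k-1})+\gamma z^k$, put $c^k=u^k$ (a *descent step*). Otherwise put $c^k=c^{k-1}$ (a *null step*).

**Step 3.** Select a solution $u^{k+1}$ of the *master problem* $\min_{u\in A}\{f^k(u)+\frac\varrho2\|y-w^k\|^2\}$, and put $z^{k+1}=f^k(u^{k+1})$.

**Step 4.** Stop if $z^{k+1}=f(c^k)$.

**Step 5.** After a descent step, any cuts with zero multiplier in the master problem may be discarded. Continue at Step 1 with $k+1$.

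All solutions of a master problem have the same $y$, but they may differ in $x$. We call the selection *consistent* if, between consecutive descent steps, it always takes the lexicographically smallest $x$, or always minimizes one fixed strictly convex function of $x$. An example is to take the solution whose $x$ is nearest to $v^k$. If the master solutions are unique, the selection is automatically consistent.

### 3.2 Phases

A *phase* consists of the trial points $u_0,u_1,\dots$ computed with one center $c=(v,w)$. Let $F_j$ be the model that produces $u_j$, and let $\ell_j$ be the cut at $u_j$. Put
$$z_j=F_j(u_j),\qquad\phi_j=z_j+\tfrac\varrho2\|y_j-w\|^2,\qquad\delta_j=f(u_j)-z_j,$$
$$\Delta=f(c)-\min_{u\in A}\big\{f(u)+\tfrac\varrho2\|y-w\|^2\big\}\ge0.$$

The multipliers of the $j$th master problem define a convex combination $\bar\ell_j\le F_j$ of its cuts such that
$$\bar\ell_j(u)+\tfrac\varrho2\|y-w\|^2\ge\phi_j+\tfrac\varrho2\|y-y_j\|^2,\qquad u\in A.\tag{4}$$
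Step 5 keeps the cuts that occur in $\bar\ell_0$, and no later cut removal takes place in the phase. Hence
$$\phi_0\le\phi_1\le\dots\le f(c)-\Delta.\tag{5}$$
If $u_j$ gives a null step, then
$$\delta_j>(1-\gamma)(f(c)-z_j)\ge(1-\gamma)(f(c)-\phi_j)\ge0.\tag{6}$$
In that case its cut is stored, and $F_{j+1}=\max(F_j,\ell_j)$ when $j\ge1$.

**Lemma 4.** *Every master problem has a nonempty compact solution set, and the sequences $\{u^k\}$ and $\{g^k\}$ are bounded.*

*Proof.* The set $A$ has no recession direction $(x,0)$ with $x\ne0$. Thus $\|x\|\le M(1+\|y\|)$ on $A$ for some $M$, and every master objective has compact level sets on $A$.

The bound on the centers is the one used in [3]. Suppose that $u_j$ gives a descent step. Inequality (4) at $u^*$ and the test in Step 2 give
$$\tfrac\varrho2\|y_j-y^*\|^2-\tfrac\varrho2\|w-y^*\|^2\le f^*-z_j\le\tfrac{1-\gamma}\gamma\big(f(c)-f(u_j)\big).$$
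Summing over descent steps bounds $\{w^k\}$, and therefore $\{c^k\}$.

By Step 1, $F_0$ contains a cut that is exact at $c$. Its slope belongs to $\partial f(c)$, so these slopes are bounded over all phases. Since $\|x\|\le M(1+\|y\|)$ on $A$, it follows that $f(c)-\phi_0$ is bounded over all phases. Inequality (4) at $c$ gives $\frac\varrho2\|y_j-w\|^2\le f(c)-\phi_0$. Thus the trial points are bounded, and so are their subgradients. □

By Lemma 4 there are positive numbers $L,R,V$ such that, for all $k$,
$$\|g^k_y\|\le L,\qquad\|w^k-y^*\|\le R,\qquad|\langle g^k_x,x-x'\rangle|\le V\quad\text{for }x,x'\in\{x^*,x^1,x^2,\dots\}.\tag{7}$$
Put $\sigma=L^2/\varrho$. The cut that is exact at $c$ gives $z_0\ge f(c)-V-L\|y_0-w\|$, and therefore
$$f(c)-\phi_0\le V+\sigma/2.\tag{8}$$

## 4 Null Steps

Let $\delta>0$. A *stage* is a run of consecutive null steps of one phase, not including $u_0$ and renumbered $1,\dots,N$, such that
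$$\delta_j\ge\delta\quad(j=1,\dots,N),\qquad\phi_N-\phi_1\le G:=\frac{\delta^2}{128\sigma}.$$
In this section we bound $N$. Fix $\kappa\ge\max(16,2V/\delta)$ and put $d=n+2$.

For $j\le k$, inequality (4) and $F_j\le F_k$ give
$$\tfrac\varrho2\|y_j-y_k\|^2\le\phi_k-\phi_j,\qquad\text{so}\qquad L\|y_j-y_k\|\le\delta/8.\tag{9}$$
Let $g_i$ be the slope of $\ell_i$. By convexity and (9),
$$0\le f(u_j)-\ell_i(u_j)\le\langle g_{j,x}-g_{i,x},x_j-x_i\rangle+\delta/4\le2V+\delta/4.\tag{10}$$

Define
$$a_{ij}=\frac{\ell_i(u_j)-z_j}{\delta_j}=1-\frac{f(u_j)-\ell_i(u_j)}{\delta_j}.$$
This matrix satisfies (2). For fixed $k$, the matrix with entries $(\ell_i(x_j,y_k)-z_j)/\delta_j$ has rank at most $d$. It differs from $(a_{ij})$ in column $j$ by at most
$$L\|y_j-y_k\|/\delta_j.\tag{11}$$
In particular, $(a_{ij})$ is within $1/8$ of rank $d$.

We begin with a bound for arbitrary selection. It uses Minty's device [12] of adding a point to its subgradient.

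**Lemma 5.** *Every stage satisfies $N\le(9n\kappa)^{n/2}$.*

*Proof.* By Lemma 1, $\langle g_{i,x},x_j-x_1\rangle/V=\langle\alpha_i,p_j\rangle$ with $\alpha_i,p_j\in[-1,1]^n$. For $i<j$ we have $f(u_j)-\ell_i(u_j)\ge\delta_j\ge\delta$. Hence (10) gives
$$\|(\alpha_j+p_j)-(\alpha_i+p_i)\|^2\ge4\langle\alpha_j-\alpha_i,p_j-p_i\rangle\ge4/\kappa.$$
The points $\alpha_j+p_j\in[-2,2]^n$ are thus at least $2/\sqrt{n\kappa}$ apart in the maximum norm. There are at most $(1+2\sqrt{n\kappa})^n$ of them. □

For the rest of this section the selection is consistent. This assumption enters only through the strict inequality in the next lemma.

**Lemma 6.** *For each $k$ there is $\lambda^k\ge0$, supported on $\{1,\dots,k-1\}$, such that*
$$\sum_i\lambda_i^ka_{ij}\ge\varrho\|y_j-y_k\|^2/\delta_j\quad(j\le k),\qquad\sum_i\lambda_i^ka_{ij}\ge-2G/\delta\quad(j>k).\tag{12}$$
*The sum is strictly positive for $j<k$.*

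*Proof.* Let $\bar\lambda$ be the multipliers defining $\bar\ell_k$. Evaluate (4) for $\bar\ell_k$ at $u_j$ and subtract $\phi_j$. Cuts older than the stage are at most $z_j$ at $u_j$, so their terms can be omitted. We obtain
$$\delta_j\sum_{i=1}^{k-1}\bar\lambda_ia_{ij}\ge\phi_k-\phi_j+\tfrac\varrho2\|y_j-y_k\|^2.$$
By (9), $\bar\lambda$ satisfies (12), even with $G$ in place of $2G$. If the first Motzkin alternative holds, we may therefore take $\lambda^k=\bar\lambda+\tau\mu$ with small $\tau>0$.

Suppose that the second alternative holds. Dividing $\beta_j$ by $\delta_j$ and normalizing, we obtain a convex combination
$$(\bar u,\bar z)=\sum_{j\le k}\beta'_j(u_j,z_j),\qquad\beta'_k<1,$$
with $\ell_i(\bar u)\le\bar z$ for $i<k$. The older cuts satisfy this inequality too. Thus
$$F_k(\bar u)+\tfrac\varrho2\|\bar y-w\|^2\le\sum_j\beta'_j\phi_j\le\phi_k.$$
So $\bar u$ solves master problem $k$, and $\phi_j=\phi_k$ whenever $\beta'_j>0$.

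Consider such an index $j<k$. The point $u_k$ also solves master problem $j$, and $y_j=y_k$. Moreover $u_j\ne u_k$, since $F_k(u_j)=f(u_j)>z_j$ shows that $u_j$ does not solve master problem $k$. Hence the selection rule strictly prefers $x_j$ to $x_k$. For both kinds of consistent rule, it then strictly prefers $\bar x$ to $x_k$. This contradicts the choice of $u_k$. □

Rows preceding an interval $I$ are nonpositive in every column $j\ge\min I$. Hence, for $k\in I$ and $j\ge\min I$, Lemma 6 remains true with the sums restricted to $i\in I$. Define
$$\theta(I)=\Big(\frac\sigma\delta\max_{k\in I}\lambda^k(I)\Big)^{1/2}.$$
For $k=\max I$ and $j\in I$, inequality (12) gives $\varrho\|y_j-y_k\|^2\le\delta_j\lambda^k(I)$. By (11),
$$(a_{ij})_{i,j\in I}\ \text{ is within }\theta(I)\text{ of rank }d.\tag{13}$$

We now split the stage by deleting flat indices. The *pieces* left by a deletion are the maximal nonempty intervals that remain. By Lemma 3, one deletion removes at most $B$ indices and leaves at most $B+1$ pieces.

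**Lemma 7.** *After the right-flat indices of the whole stage are deleted, every piece $J$ satisfies $\theta(J)\le1/8$.*

*Proof.* Suppose that $\Lambda=\lambda^k(J)>2G/\delta$ for some $k\in J$. By (12), $\sum_{i\in J}\lambda_i^ka_{ij}\ge-\Lambda$ for all $j\ge\min J$. Apply both parts of Lemma 2 to the matrix of the whole stage, with $\theta=1/8$ and with $\lambda^k$ restricted to $J$. This gives $h\in J$ with $a_{hj}\ge-K$ for all $j\ge\min J$. Then $h$ is right-flat, a contradiction. Therefore $\theta(J)^2\le2\sigma G/\delta^2=1/64$. □

To *refine* an interval, perform $d+2$ rounds of deletions. In each round, delete from every current piece the indices that are left-flat in that piece. The next lemma shows that refinement reduces $\theta$ superlinearly.

**Lemma 8.** *Let $\theta=\theta(I)\le1/8$, and let $J$ be a piece obtained by refining $I$. Then:*

1. *$\lambda^k(J)\le2\theta\lambda^k(I)$ for all $k\in J$, and consequently $2\theta(J)\le(2\theta)^{3/2}$;*
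2. *there is $h\in I$ with $h<\min J$ such that $|a_{hj}|\le2K\theta$ for all $j\in J$.*

*Proof.* Let $I=J_0\supset J_1\supset\dots\supset J_{d+2}=J$ be the successive pieces containing $J$. Fix $k\in J$ and put $\Lambda=\lambda^k(I)$. By (12), (13) and Lemma 2, there is $\lambda'\ge0$, supported on at most $d+2$ indices of $I$ smaller than $k$, with
$$\lambda'(I)=\Lambda,\qquad\lambda'(J)=\lambda^k(J),\qquad\sum_{i\in I}\lambda'_ia_{ij}\ge-2\theta\Lambda\quad(j\in I,\ j\le k).\tag{14}$$

Suppose that $\lambda^k(J)>2\theta\Lambda$. Let $j\in J_r$ and $j\le k$. Omitting the nonpositive terms that precede $J_r$, we obtain
$$\sum_{i\in J_r}\lambda'_ia_{ij}\ge-2\theta\Lambda>-\lambda'(J_r).$$
By part 2 of Lemma 2, an index of largest weight in $J_r$ is left-flat in $J_r$. Each of the $d+2$ rounds therefore deletes a point of the support of $\lambda'$. This forces $\lambda'(J)=0$, a contradiction. Hence $\lambda^k(J)\le2\theta\Lambda$ and $\theta(J)^2\le2\theta^3$, which proves part 1.

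For part 2 take $k=\max J$. The index $\min I$ is left-flat in $I$, so $k>\min I$. The strict inequality of Lemma 6 at $j=\min I$ gives $\Lambda>0$. By (14) and part 1,
$$\sum_{i<\min J}\lambda'_ia_{ij}\ge-4\theta\Lambda,\qquad j\in J.$$
All terms of this sum are nonpositive. Their weights total at least $3\Lambda/4$, so one of them satisfies $\lambda'_h\ge3\Lambda/(4(d+2))$. For this $h$ and all $j\in J$ we get $0\ge a_{hj}\ge-\frac{16}3(d+2)\theta\ge-2K\theta$. □

**Proposition 9.** *With consistent selection, every stage satisfies*
$$N\le\exp\big(Cn(\ln\ln\kappa+n\ln(2n))^2\big).$$

*Proof.* Apply Lemma 7 and then refine all pieces repeatedly. If $I_0\supset I_1\supset\cdots$ are nested pieces after $0,1,\dots$ refinements, then $2\theta(I_r)\le4^{-(3/2)^r}$. Hence there is an integer $r_0\le C(\ln d+\ln\ln\kappa)$ such that
$$\theta(I_r)\le\theta_*:=\frac1{2(d+1)(2K+1)(1+\kappa)^d},\qquad r\ge r_0.$$

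We claim that no piece survives $r_0+d+1$ refinements. Otherwise part 2 of Lemma 8 gives indices $h_0<\dots<h_d$, with $h_s\in I_{r_0+s}$, such that $|a_{h_sh_t}|\le2K\theta_*$ for $s<t$.

Let $M$ be the lower triangular part of $(a_{h_sh_t})_{s,t=0}^d$. It has unit diagonal and entries bounded by $\kappa$. Forward substitution gives $\|M^{-1}\|_\infty\le(1+\kappa)^d$. On the other hand, (13) for $I_{r_0}$ gives a singular matrix $M'$ of order $d+1$ with
$$\|M-M'\|_\infty\le(d+1)(2K+1)\theta_*=\tfrac12(1+\kappa)^{-d}.$$
These two estimates are incompatible, which proves the claim.

Thus all indices are deleted within $1+(d+2)(r_0+d+1)$ rounds, and
$$N+1\le(B+1)^{1+(d+2)(r_0+d+1)}.$$
Since $\ln(B+1)\le C(\ln\ln\kappa+d\ln d)$, the result follows. □

## 5 Convergence

We can now count all iterations of the method.

**Theorem 10.** *Assume the standing hypotheses, and let $L,R,V$ satisfy (7). For $\varepsilon>0$ put*
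$$q=1+\frac{\varrho R^2}\varepsilon,\qquad\kappa=16+\frac{4qV}{(1-\gamma)\varepsilon}.$$
*The truncated bundle method reaches a center with $f(c^k)-f^*\le\varepsilon$ within*
$$\frac{C(\ln\kappa)^2}{\gamma(1-\gamma)^2}\Big(q+\frac{q^2L^2}{\varrho\varepsilon}\Big)H\tag{15}$$
*iterations, where*
$$H=\begin{cases}(9n\kappa)^{n/2}&\text{for arbitrary selection},\\[2pt]\exp\big(Cn(\ln\ln\kappa+n\ln(2n))^2\big)&\text{for consistent selection}.\end{cases}$$
*All later centers satisfy the same inequality.*

*Proof.* Consider a phase with $e=f(c)-f^*>\varepsilon$. In the definition of $\Delta$, use the point $c+s(u^*-c)$ with $s=e/(e+\varrho R^2)$. This gives
$$\Delta\ge se-\tfrac12s^2\varrho R^2\ge\frac{se}2\ge\frac e{2q}.\tag{16}$$
By (5), the method does not stop in this phase.

Group the null steps after $u_0$ according to the integer $i\ge0$ with $f(c)-\phi_j\in[2^i\Delta,2^{i+1}\Delta)$. By (8), the number of nonempty groups is at most
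$$1+\log_2\frac{V+\sigma/2}\Delta\le1+\log_2\kappa+\frac\sigma\Delta.$$

In group $i$, inequality (6) allows $\delta=(1-\gamma)2^i\Delta$, and $2V/\delta\le\kappa$ by (16). Divide the range of $\phi_j$ into intervals of length $\delta^2/(128\sigma)$. This splits the group into at most $1+128\sigma/((1-\gamma)^22^i\Delta)$ stages. Each stage has at most $H$ steps, by Lemma 5 or Proposition 9. Summing over $i$, the phase has at most
$$\frac{CH\ln\kappa}{(1-\gamma)^2}\Big(1+\frac\sigma\Delta\Big)\tag{17}$$
trial points. It ends with a descent step, which lowers $f(c)$ by at least $\gamma\Delta$.

By (16), at most $3q/\gamma$ phases have $e\in(2^l\varepsilon,2^{l+1}\varepsilon]$, and in these phases $\sigma/\Delta\le2q\sigma/(2^l\varepsilon)$. Also $f(u^1)-f^*\le V+LR$ and $LR/\varepsilon\le\sqrt{q\sigma/\varepsilon}$. Hence at most $C(1+q\sigma/\varepsilon)\ln\kappa$ values $l\ge0$ occur. Summing (17) over these phases gives (15). The last assertion holds because $f(c^k)$ is nonincreasing. □

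For $\varrho=\varepsilon/R^2$ we have $q=2$, and the middle factor of (15) equals $2+4L^2R^2/\varepsilon^2$.

## 6 A Worst-Case Problem

### 6.1 Chains

We prescribe the trial points and multipliers first and then fit a problem to them, in the spirit of performance estimation [6].

A *chain* of length $N$ consists of:

- points $(x_j,y_j)$, $j=1,\dots,N$, with $x_j\in\mathbb R^n$ and $y_j$ in some Euclidean space;
- affine functions $a_1,\dots,a_{N-1}$ with $\|\nabla_ya_i\|\le1$;
- numbers $0=E_1\le\dots\le E_N\le1$;
- weights $\mu_i^k\ge0$ for $i<k$, with $\sum_i\mu_i^k\le1$.

With $a_{ij}=a_i(x_j,y_j)$, we require, for all indices:

(C1) $a_{ii}=1$, $a_{ij}\le1$, and $a_{ij}\le0$ for $i<j$;

(C2) $\|y_j-y_k\|^2\le|E_j-E_k|$;

(C3) $\sum_{i<k}\mu_i^ka_{ij}\ge E_k-E_j+\frac12|E_k-E_j|$.

The chain is *strict* if the $E_j$ are distinct. Its *width* is $\max_{i,j,k}|\langle\nabla_xa_i,x_j-x_k\rangle|$.

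**Lemma 11.** *Let $n\ge2$, $\nu=\lfloor n/2\rfloor$, and let $S\ge2$ be an integer. There is a strict chain of length $N=2^{\nu S^2}$ and width at most $\exp(8\nu^2S^320^S)$.*

*Proof.* The points $x_j$ will move along $\nu$ convex polygons, with edge lengths set by a counter in base $b=2^S$. Note that $N=b^{\nu S}$.

*Edges.* Edge $e\in\{1,\dots,N-1\}$ joins points $e$ and $e+1$. It lies *between* points $j$ and $k$ if $\min(j,k)\le e<\max(j,k)$. Let $\pi(e)\in\{0,\dots,\nu S-1\}$ be the position of the lowest nonzero digit of $e$ in base $b$, and let $D(e)$ be that digit. Define the grade, type and level of $e$ by
$$\operatorname{gr}(e)=b\pi(e)+D(e),\qquad\tau(e)=\pi(e)\bmod\nu,\qquad l(e)=\lfloor\pi(e)/\nu\rfloor.$$

The first edge after $h$ with position at least $\pi(h)$, if there is one, is $h+b^{\pi(h)}$. It has larger grade than $h$. Therefore:

(∗) If $h<e$ and all edges in $(h,e]$ have grade at most $\operatorname{gr}(h)$, then $\pi(e)<\pi(h)$.

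In particular, between two distinct points there is a unique edge of largest grade.

Put $\zeta=N^{-5}$ and
$$s_e=\zeta^{\,10^{S-l(e)}\nu bS-\operatorname{gr}(e)}.$$
Since $0<\operatorname{gr}(e)<\nu bS$ and $l(e)\le S-1$, the exponent lies between $0.9$ and $1$ times $10^{S-l(e)}\nu bS$. Hence
$$s_e\le\zeta^9,\qquad s_e\le\zeta s_h\ \text{ if }\operatorname{gr}(e)<\operatorname{gr}(h),\qquad s_e\le s_h^9\ \text{ if }l(e)<l(h).\tag{18}$$

We say that edge $h$ *governs* point $j>h$ if all edges $e$ with $h<e<j$ have smaller grade than $h$. A pair of edges $h<e$ is *compensated* if $\tau(e)=\tau(h)$ and $h$ governs $e+1$. By (∗), a compensated pair has $l(e)<l(h)$.

*Construction.* Split $x$ into $\nu$ blocks $x^\tau\in\mathbb R^2$, and set any remaining coordinate to zero. Let $y$ have one coordinate $y^h$ for each edge. With $\omega_{he}=(s_e/s_h)^2|2(e-h)+1|$, define
$$x_j^\tau=\sum_{e<j,\ \tau(e)=\tau}s_e^2\,(1,e),\qquad y_j^h=\sum_{\substack{e<j\\(h,e)\text{ compensated}}}\omega_{he},\qquad E_j=\sum_{e<j}s_e^3,$$
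$$a_h(x,y)=1-s_h^{-2}\big\langle(1-2h,2),\,x^{\tau(h)}-x_h^{\tau(h)}\big\rangle+y^h.$$
Let $\mu_h^k=4s_h^3$ if $h$ governs $k$, and $\mu^k_h=0$ otherwise. By (18), $E_N\le1$ and $\sum_h\mu_h^k\le1$. The $E_j$ increase strictly.

*Condition (C1).* Substitution gives
$$a_{hj}=1-\sum_{\substack{e\text{ between }h\text{ and }j\\\tau(e)=\tau(h)}}\omega_{he}+y_j^h.\tag{19}$$
For $j\le h$ we have $y_j^h=0$, so $a_{hj}\le1=a_{hh}$. For $j>h$, the term $\omega_{hh}=1$ cancels the constant, and $y_j^h$ cancels the compensated terms. Thus $a_{hj}\le0$, with equality if $h$ governs $j$. This proves (C1), and also (C3) for $j=k$.

*Condition (C2).* Let $j\ne k$. Let $e^*$ be the edge of largest grade between them, and put $s=s_{e^*}$. By (18),
$$s^3\le|E_j-E_k|\le2s^3.$$
If $(h,e)$ is compensated and $e$ lies between $j$ and $k$, then $s_h\ge s_e^{1/9}$, so $\omega_{he}\le2Ns^{16/9}$. Therefore
$$\|y_j-y_k\|^2\le4N^5s^{32/9}\le4N^5\zeta^5s^3\le s^3.$$

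*Condition (C3).* Keep $j,k,e^*$ and $s$, and let $h$ govern $k$. There are three cases.

- If $\operatorname{gr}(h)>\operatorname{gr}(e^*)$, then $h$ is not between $j$ and $k$, and it also governs $j$. Hence $a_{hj}=0$.
- If $\operatorname{gr}(h)=\operatorname{gr}(e^*)$, then (∗) excludes $j>k$. For $j<k$, the edge $e^*$ governs $k$, and distinct edges governing $k$ have distinct grades. So this case occurs exactly when $j<k$ and $h=e^*$. Then (19) gives $a_{hj}\ge1-2N^2\zeta^2$.
- If $\operatorname{gr}(h)<\operatorname{gr}(e^*)$, then every edge between $h$ and $j$ has $s_e\le s$. By (19), $a_{hj}\ge-2N^2(s/s_h)^2$, so $\mu_h^ka_{hj}\ge-8N^2\zeta s^3$.

Since $N\ge16$, the terms of the third kind total at least $-s^3/32$. For $j>k$, the sum in (C3) is therefore at least $-s^3/32\ge-\frac12(E_j-E_k)$. For $j<k$, it is at least
$$4s^3(1-2N^2\zeta^2)-s^3/32\ge3s^3\ge\tfrac32(E_k-E_j).$$

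*Width.* The width is at most $2N^2/\min_es_e^2\le N^{11\cdot10^S\nu bS}\le\exp(8\nu^2S^320^S)$. □

### 6.2 Applying the truncated bundle method

The next lemma makes the method run through $T$ copies of a chain without a descent step.

**Lemma 12.** *Take a chain of length $N$ and width $W$, numbers $L,\varrho,\delta>0$, and an integer $T$ with $1\le T\le L^2/(400\varrho\delta)$. There are a polytope $A$, a convex polyhedral $f$, a subgradient oracle and a starting point with the following properties.*

1. *All subgradients satisfy $\|g_y\|^2\le\frac34L^2$. For all $(x,y),(x',y')\in A$, we have $|\langle g_x,x-x'\rangle|\le W\delta$ and $\|y-y'\|^2\le80T\delta^2/L^2$.*
2. *There is a run of the method with*
$$f(u^k)\ge f(u^1)\ge f^*+0.6\delta,\qquad z^k\le f(u^1)-0.6\delta,\qquad k=2,\dots,TN.$$
*These steps are null steps. If the chain is strict, the master problems producing these points have unique solutions.*

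*Proof.* Measure $f$ in units of $\delta$ and $y$ in units of $2\delta/L$. We may then assume that $\delta=1$, $L=2$ and $\varrho T\le1/100$.

*Joining the copies.* Order the labels $(0,N)$ and $(r,j)$, $1\le r\le T$, $1\le j\le N$, lexicographically. Add regularized coordinates $\eta_0,\dots,\eta_T$, and put $a_N\equiv1$. To the label $(r,j)$ assign:

- the point $(x_j,y_j,\eta)$, where $\eta_{r'}=1$ for $r'<r$ and $\eta_{r'}=0$ otherwise;
- the function $a_j(x,y)-\eta_r$;
- the number $10r+E_j-E_N$.

For a label $(r,k)$ with $r\ge1$, put weight $\mu_i^k$ on $(r,i)$ for $i<k$, and weight 20 on $(r',N)$ for $r'<r$.

These data satisfy (C1). Within one copy they inherit (C2) and (C3). Now compare $(r,k)$ with $(r',j)$, where $p=|r-r'|\ge1$. The assigned numbers differ by an amount in $[10p-1,10p+1]$. The squared distance in the regularized coordinates is at most $p+1$, so (C2) holds.

In the original chain, the sum in (C3) is always at least $-1/2$. If $r'<r$, the new sum is at least $20p-\frac12\ge\frac32(10p+1)$. If $r'>r$, it is at least $-\frac32\ge-\frac12(10p-1)$. Thus (C3) holds.

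Renumber the labels $0,\dots,M$, where $M=TN$, and denote the new data by $(x_j,\bar y_j)$, $a_j$, $E_j$ and $\mu^k$. Then $E_0=0$, $E_M\le10T$ and $\sum_i\mu_i^k\le21T$. The function $a_0$ equals 1 at point 0 and vanishes at all other points.

*The problem.* Add one more regularized coordinate $t$. Define $t_j\ge0$ by
$$t_j+\tfrac\varrho2t_j^2=4\varrho E_j-\tfrac\varrho2\|\bar y_j-\bar y_0\|^2.$$
The right side is nonnegative by (C2). We have $t_0=0$ and $t_j\le0.4$. The left side has derivative at least 1 in $t_j$, so
$$|t_j-t_k|\le4\varrho|E_j-E_k|+\varrho\sqrt{10T}\,\|\bar y_j-\bar y_k\|\le5\varrho\sqrt{10T}\,|E_j-E_k|^{1/2}\le|E_j-E_k|^{1/2}.$$
Put $y_j=(t_j,\bar y_j)$, $u_j=(x_j,y_j)$ and $w=y_0$. Then
$$t_j+\tfrac\varrho2\|y_j-w\|^2=4\varrho E_j,\qquad\|y_j-y_k\|^2\le2|E_j-E_k|.\tag{20}$$

Define
$$A=\operatorname{conv}\{u_0,\dots,u_M\},\qquad f=t+\max_{0\le i<M}a_i.$$
The oracle returns the gradient of the first maximal piece, and the starting point is $u_0$. Part 1 follows from the construction and (20). By (C1), for $j<M$ we have $f(u_j)=t_j+1$, and the oracle returns the cut $t+a_j$ at $u_j$. Also $f^*\le f(u_M)=t_M\le0.4$.

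*The run.* Suppose that the center is $u_0$ and that the cuts $0,\dots,k-1$ are stored. The weights $4\varrho\mu^k$ total at most $0.84$. Complete them to a probability vector $\lambda$ by adding weight to cut 0. Since $a_0\ge0$ on $A$, this does not decrease any sum $\sum_i\lambda_ia_{ij}$.

The convex quadratic
$$Q(u)=t+\sum_{i<k}\lambda_ia_i(u)+\tfrac\varrho2\|y-w\|^2$$
is a minorant of the master objective. By (C1) and (C3), the two agree at $u_k$, where the model value is $t_k$. By (C3) and (20), for every $j$,
$$\langle\nabla Q(u_k),u_j-u_k\rangle=Q(u_j)-Q(u_k)-\tfrac\varrho2\|y_j-y_k\|^2\ge\varrho|E_j-E_k|.$$
Hence $u_k$ solves the master problem. If the chain is strict, it is the only solution.

For $1\le k<M$ we have $f(u_k)\ge1=f(u_0)$ and $t_k\le0.4$. So the method does not stop, and the step is null. The single cut present at the initial descent step has multiplier 1, so no cut is ever discarded. Part 2 follows by induction on $k$. □

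Let $\mathcal P_n(L,R,V)$ be the class of problems (3) satisfying the standing hypotheses, with $m$ arbitrary, such that
$$\|g_y\|\le L,\qquad\|y-y'\|\le R,\qquad|\langle g_x,x-x'\rangle|\le V$$
for all subgradients $g$ at points of $A$ and all $(x,y),(x',y')\in A$. A starting point and a subgradient oracle are part of the problem. Every run on such a problem satisfies (7).

**Theorem 13.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $\gamma\in(0,1)$ and $\varrho>0$. Suppose that $LR\ge160\varepsilon/\gamma$ and that $V/\varepsilon$ exceeds a threshold depending only on $n$ and $\gamma$. Put $T=\lfloor(\gamma LR/(160\varepsilon))^2\rfloor$.*

1. *There is a polyhedral problem in $\mathcal P_n(L,R,V)$ on which at least*
$$T\exp\big(c_0n(\ln\ln(V/\varepsilon))^2\big)$$
*initial trial points have error greater than $\varepsilon$. The master problems producing these points have unique solutions.*
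2. *There is a polyhedral problem in $\mathcal P_n(L,R,V)$ on which, for some selection of master solutions, at least $c_nT(\gamma V/\varepsilon)^{(n-1)/2}$ initial trial points have error greater than $\varepsilon$. Here $c_n>0$ depends only on $n$.*

*Proof.* We first show that any chain of length $N$ and width at most $W=\gamma V/(2\varepsilon)$ yields $TN$ trial points with error greater than $\varepsilon$. Put
$$\delta=2\varepsilon\quad\text{if }\varrho R^2\le32\varepsilon,\qquad\delta=\frac{32\varepsilon^2}{\gamma\varrho R^2}\quad\text{otherwise}.$$
In both cases $\delta\le2\varepsilon/\gamma$ and $1\le T\le L^2/(400\varrho\delta)$. Lemma 12 gives a problem with $W\delta\le V$ and with squared diameter in $y$ at most $R^2/80$. In the first case the errors are at least $0.6\delta>\varepsilon$, as required.

In the second case, add a regularized coordinate $\xi\in[0,R/2]$, starting at 0, and subtract $4\varepsilon\xi/R$ from $f$. Since $4\varepsilon/R\le L/2$, the new problem belongs to $\mathcal P_n(L,R,V)$. Its master problems separate in $\xi$. As long as the center is unchanged, they give $\xi=4\varepsilon/(\varrho R)<R/8$.

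This lowers each trial value and each model value by $16\varepsilon^2/(\varrho R^2)=\gamma\delta/2<\varepsilon/2$. The actual decrease from the center is thus at most $\gamma\delta/2$, while the predicted decrease is at least $0.6\delta$. All the steps remain null. The optimal value has fallen by $2\varepsilon$, so all the errors exceed $\varepsilon$.

For part 1, use Lemma 11 with $S=\lfloor\frac15\ln\ln(V/\varepsilon)\rfloor$. Then $20^S\le(\ln(V/\varepsilon))^{3/5}$, so the width is at most $W$ once $V/\varepsilon$ is large enough. Also $\ln N=\nu S^2\ln2\ge c_0n(\ln\ln(V/\varepsilon))^2$.

For part 2, take a maximal set of unit vectors $x_j\in\mathbb R^n$ at mutual distance at least $2/\sqrt W$. Comparing areas on the sphere shows that it has at least $c_n(\gamma V/\varepsilon)^{(n-1)/2}$ elements. Put
$$a_i(x)=1-\tfrac W2\big(1-\langle x_i,x\rangle\big),\qquad y_j=0,\qquad E_j=0,\qquad\mu^k=0.$$
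Then $a_{ii}=1$ and $a_{ij}\le0$ for $j\ne i$, so this is a chain of width at most $W$. □

**Corollary 14.** *Let $n\ge2$, $\gamma\in(0,1)$ and $LR\ge160\varepsilon/\gamma$, and let $V/\varepsilon$ be sufficiently large in terms of $n$ and $\gamma$. With consistent selection, consider the worst-case number of iterations over $\mathcal P_n(L,R,V)$ needed to reach an $\varepsilon$-optimal center. Its minimum over constant $\varrho>0$ is*
$$\left(\frac{LR}{\varepsilon}\right)^2\exp\Big(\Theta\big(n(\ln\ln(V/\varepsilon))^2\big)\Big),$$
*with absolute constants in $\Theta$. The choice $\varrho=\varepsilon/R^2$ attains this order.*

*Proof.* Combine Theorem 10 for $\varrho=\varepsilon/R^2$ with part 1 of Theorem 13. For large $V/\varepsilon$, the term $n\ln(2n)$, the factor $(\ln\kappa)^2$ and the factors depending on $\gamma$ are absorbed in the exponential. □

## 7 Conclusions

We have given iteration bounds for the truncated bundle method that are independent of the number of regularized variables. With consistent selection, a tuned proximal parameter and a fixed number $n\ge2$ of unregularized variables, the worst-case cost of those variables is the factor $\exp(\Theta(n(\ln\ln(V/\varepsilon))^2))$, in the range of Corollary 14. With arbitrary selection the factor can be polynomial in $V/\varepsilon$, so the rule for breaking ties matters.

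Several questions remain open. Our lower bounds do not cover $n=1$, and they use feasible sets that couple $x$ and $y$. We have not shown that (15) is sharp for untuned $\varrho$, and we have not determined the exact exponent under arbitrary selection.
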